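\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\pw}{\mathcal{P}}
\newcommand{\sym}{\mathrm{Sym}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\bool}{\mathbf{Bool}}
\newcommand{\sett}{\mathbf{Set}}
\newcommand{\bv}[1]{\llbracket #1 \rrbracket}

\title{Cryptomorphism of Bourbaki Echelons over an Infinite Carrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In McAllester's set-theoretic type theory two classes are cryptomorphic if
terms of the language translate between them and compose, literally, to the
identity. We ask which signatures are cryptomorphic when the only axiom is
that the carrier is infinite. We answer this in ZFC for Bourbaki echelons on
one carrier $s$, the types built from $s$ and $\bool$ by products and power
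sets. The answer is a complete computable invariant. Distinct first order
signatures are never cryptomorphic. From three nested power sets upward only
the nesting depth and the number of constants matter. In between lies an
infinite hierarchy. For example, the signatures of one, two, three, \dots\
families of subsets are all different, although each of them can absorb any
finite number of single subsets. Separating them uses permutation groups that
are built under the continuum hypothesis and then moved to a larger carrier,
where the hypothesis is not needed.
\end{abstract}

\section{Introduction}

A concept can usually be presented in more than one way. A topology can be
given by open sets or by a closure operator, and a matroid by independent sets
or by circuits. McAllester \cite{M20} makes this precise within a
set-theoretic type theory. Two classes are cryptomorphic if there are mutually
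inverse terms translating between them. In the familiar examples the
translation depends on the axioms. Here we ask what is left when the axioms
are removed. When do two signatures carry the same data?

We consider the echelons of Bourbaki \cite{Bour} on a single carrier. If
finite carriers are allowed then cryptomorphic echelons have the same counting
function. For exponential terms of this kind every identity follows from the
high school laws \cite{HR}, so nothing new appears. On an infinite carrier
counting says very little. There are as many families of subsets as there are
pairs of families, or families of binary relations. But a term must respect
every permutation of the carrier, and most bijections do not.

Some unexpected translations exist. A family of subsets together with one more
subset can be stored as a single family. A family together with two binary
relations can be stored as a family together with one. However, the last
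relation cannot be removed, and two families cannot be stored as one. Our main
result accounts for all such facts. It gives a computable invariant that
determines a one-carrier echelon up to cryptomorphism over infinite carriers.
It also classifies these echelons up to natural bijection, a notion that does
not depend on the type theory.

Isomorphism of simple types has a long history \cite{Sol,BDL,FDB}. That work
concerns isomorphisms valid in every model, including finite ones. Hanf and
Myers \cite{HM,Myers} compare first order signatures under much coarser
equivalences, for which binary and ternary relations are interchangeable. The
closest positive result is due to L\"auchli \cite{Lau}. He proved without
choice that $2^{\fin(\mathfrak m)}$ equals its own countable power for
infinite $\mathfrak m$, where $\fin$ denotes the set of finite subsets. We use
his argument. Shen \cite{Shen} extended it and showed that the cardinals
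$2^{\fin(\mathfrak m)^n}$ can consistently be distinct. Our negative results
are of a different kind. They are ZFC theorems about equivariant bijections,
and not independence results for ZF.

The closest negative result is about finite groups. Kisielewicz \cite{Kis}
observed that the Klein group on four points is the symmetry group of a
3-coloring of subsets but of no 2-coloring. We know of no finite examples for
more colors. We obtain examples for every number of colors on an infinite set.
The construction adapts the method used to build cofinitary groups
\cite{Zhang} and combines it with a Boolean ultrapower \cite{Mans}. To our
knowledge neither these groups nor the classification have appeared before.

Section~\ref{sec:overview} defines the invariants and states the results.
Section~\ref{sec:terms} relates terms to natural maps.
Section~\ref{sec:positive} constructs the bijections.
Section~\ref{sec:negative} shows that different invariants rule out a
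bijection and completes the proofs.

\section{An Overview of the Classification}
\label{sec:overview}

This section defines echelons and puts them in a normal form from which the
invariants can be read. We work in ZFC throughout.

\subsection{Echelons and Cryptomorphism}

We use the constructs of \cite[Section 2.1]{M20} with the meanings given
there. An {\em echelon} is a set expression built from a set variable $s$ and
$\bool$ using $\tau\times\tau'$ and $\pw\tau\equiv\tau\to\bool$. We identify
predicates with subsets. We write $\tau(S)$ for the value of $\tau$ at $s=S$,
and $\mathrm{Str}(\tau)$ for the subclass of $\sum_{s:\sett}\tau$ in which $s$
is infinite.

\begin{definition}
Echelons $\tau$ and $\tau'$ are cryptomorphic over infinite carriers if there
are functor-level lambda expressions
$F:\mathrm{Str}(\tau)\to\mathrm{Str}(\tau')$ and
$G:\mathrm{Str}(\tau')\to\mathrm{Str}(\tau)$ with $G(F(u))=u$ and $F(G(v))=v$
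for all instances $u$ and $v$.
\end{definition}

This is the definition of \cite{M20} applied to the two classes. As
\cite{M21} makes explicit, the equations are set-theoretic identities and not
isomorphisms.

More generally, a {\em construction} $A$ assigns a set $A(S)$ to each infinite
set $S$, functorially for bijections. A {\em natural map} is a family of maps
$A(S)\to B(S)$ commuting with bijections. We require constructions and natural
maps to be definable in set theory without parameters. We write $A\cong B$ if
there is a natural bijection. Constructions are closed under disjoint sums,
products and $\pw$. A polynomial $p$ with natural coefficients gives a
construction $p(s)$. We write $q^s$ for the colorings of the carrier with $q$
colors. A color class may be empty, in which case it counts as finite.

\subsection{The Invariants}

The {\em height} of an echelon containing $s$ is the largest number of
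$\pw$'s above an occurrence of $s$. If $\tau$ has height $h$ then
$|\tau(S)|=\beth_h(|S|)$. An echelon without $s$ denotes a finite set. The
height of a sum is the largest height of a summand.

Flattening products, and using $\bool\cong\pw 1$ and
$\pw A\times\pw B\cong\pw(A+B)$, we can write every echelon as
$$\tau\;\cong\;s^k\times\pw A$$
where $A$ is a finite sum of echelons and copies of $1$. We call $k$ the
number of {\em constants} and $A$ the {\em exponent}. There are three kinds of
exponent.

\begin{itemize}
\item $A$ is {\em first order} if no $s$ in $A$ lies under a $\pw$. Then
$A\cong p(s)$, where the coefficients of $p$ count the relation symbols of
each arity. The invariant is $p$.

\item $A$ is {\em monadic} if it has height one and, when each summand is
written as $s^j\times\pw(p(s))$, every $p$ has degree at most one. Since
$\pw(m+ns)\cong 2^m\times(2^n)^s$ we can then write
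$$A\;\cong\;\sum_q p_q(s)\times q^s .$$
The largest $q$ with $p_q\neq 0$ is the {\em top} $Q\geq 2$. For $a\geq 1$ the
{\em profile} is
$$N_A(a)=\max\{\,q+\deg p_q\;:\;q\geq a,\;p_q\neq 0\,\},$$
with $N_A(a)=0$ for $a>Q$. The invariant is the pair $(N_A,p_Q)$. The profile
determines $Q$.

\item $A$ is {\em rich} otherwise. The invariant is its height.
\end{itemize}

The invariant of an echelon is the kind of its exponent together with the data
just listed.

\begin{theorem}[Classification]
\label{thm:main}
Two echelons on one carrier are cryptomorphic over infinite carriers if and
only if they have the same invariant and the same number of constants. In
particular this relation is decidable.
\end{theorem}

\begin{theorem}[Natural Bijections]
\label{thm:nat}
For echelons $\tau$ and $\tau'$ on one carrier, with $k$ and $k'$ constants,
the following are equivalent.
\begin{itemize}
\item[(a)] $\tau\cong\tau'$.
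\item[(b)] For each infinite $S$ there is a $\sym(S)$-equivariant bijection
$\tau(S)\to\tau'(S)$.
\item[(c)] The invariants agree, and either $k=k'$, or $k,k'\geq 1$ and the
exponents are not first order.
\end{itemize}
\end{theorem}

The theorems differ only because the language of \cite{M20} has no description
operator, and so cannot recover a point from a predicate.

For examples, say that $\tau$ {\em absorbs} $\tau'$ if $\tau\times\tau'$ is
cryptomorphic to $\tau$ over infinite carriers.

\begin{itemize}
\item $\pw^2s$ absorbs $\pw s$ but not $\pw(s\times s)$. However,
$\pw^2s\times\pw(s\times s)$ absorbs $\pw(s\times s)$.
\item The powers $(\pw^2s)^n$ are pairwise different, since $p_Q=n$.
\item $\pw(\pw s\times\pw s)$ absorbs $\pw^2s$ and $\pw(s^3)$. It absorbs
neither $\pw(s^4)$ nor itself.
\item $\pw^2(s\times s)$ absorbs every constant-free echelon of height at most
two. For $h\geq 3$, $\pw^hs$ absorbs every constant-free echelon of height at
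most $h$.
\end{itemize}

\section{Terms and Natural Maps}
\label{sec:terms}

This section removes the type theory from the problem.

\subsection{The Carrier Lemma}

\begin{lemma}[Carrier Lemma]
If $\tau$ and $\tau'$ are cryptomorphic over infinite carriers then they
satisfy (b) of Theorem~\ref{thm:nat} and have the same number of constants.
\end{lemma}

\begin{proof}
Suppose the carrier of $u$ is a set of atoms. Terms create no atoms, so the
atoms occurring in $F(u)$ lie in that carrier. Let $\beta$ be a bijection from
the carrier onto any set of basic values, and let $\hat\beta$ substitute
$\beta(a)$ for each atom $a$. Then
\begin{equation}
\label{eq:subst}
F(\hat\beta u)=\hat\beta F(u).
\end{equation}
This is the functor lemma and the commutation lemma of \cite{M20} applied to
the copy of $u$ whose carrier consists of the iso-pairs
$\langle a,\beta(a)\rangle$. The same holds for $G$.

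Write $F(u)=\hat\beta v$ where the carrier of $v$ is a set of atoms. Then
$u=\hat\beta G(v)$. A substitution can yield an atom only from an atom. So
each member of the carrier of $u$ has the form $\beta(a)$ and belongs to the
carrier of $F(u)$. By (\ref{eq:subst}) this inclusion of carriers holds for
every instance, and by symmetry it also holds for $G$. Hence $F$ and $G$
preserve carriers. Taking $\beta$ in (\ref{eq:subst}) to be a permutation now
gives (b).

For the constants, fix a set $C$ of atoms and define {\em tame} values by
recursion. An atom is tame if it is in $C$. Truth values and sets are tame. A
pair is tame if its components are. A function is tame if it takes tame
arguments to tame values. Pairing, projection, application and abstraction
preserve tameness, and every other set-level construct yields a set or a truth
value. So terms take tame inputs to tame outputs. An instance whose carrier
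consists of atoms is tame when $C$ is its set of constants. Hence the
constants of $F(u)$ are among those of $u$, and likewise for $G$. Choosing $u$
with $k$ distinct constants gives $k\leq k'$. By symmetry $k=k'$.
\end{proof}

\subsection{The Expressibility Lemma}

The next lemma is the standard coding behind sort logic \cite{Vaa}.

\begin{lemma}[Expressibility Lemma]
Suppose $\tau\cong s^k\times\pw A$ and $\tau'\cong s^k\times\pw B$ are in
normal form and $\pw A\cong\pw B$. Then $\tau$ and $\tau'$ are cryptomorphic
over infinite carriers.
\end{lemma}

\begin{proof}
We first show that a property $R(S,x)$ of $x\in\tau(S)$ that is definable
without parameters and invariant under bijections is expressed by a formula.

A {\em code} is a set $N$ with a well-founded extensional binary predicate.
Being a code is a formula, since we can quantify over $N\to\bool$. Each node
denotes a set under the Mostowski collapse, and each set is denoted by a node
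of some code. Nodes of two codes denote the same set exactly when a
bisimulation relates them. So equality and membership of denotations are
formulas. Quantifying over $\sett$ lets us quantify over codes. Therefore
every first order statement about denotations is a formula.

Given an injection $f:s\to N$, we express ``$n$ denotes the transport of $x$
along $f$'' by recursion on the echelon. At $s$ this is $f(x)=n$. At $\bool$
it says that $n$ denotes the truth value $x$. At a product it says that $n$
denotes the pair of the transports of the components. At a power set it says
that $n$ denotes the set of transports of the members. Now $R(s,x)$ holds if
and only if, for some code and some $f$, it holds of the transported carrier
and the transported structure. This is a formula.

The required functor copies the carrier and the constants. Each remaining
component of its value is a truth value or a predicate, and is specified
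invariantly by the natural bijection. It can therefore be written as a formula
or as a lambda expression whose body is a formula. The inverse is written in
the same way.
\end{proof}

\section{Constructing Bijections}
\label{sec:positive}

We write $A\sqsubseteq B$ if there is a natural injection $\pw A\to\pw B$.
This preorder is compatible with sums. The Cantor--Bernstein construction
makes no choices, so $A\sqsubseteq B\sqsubseteq A$ implies $\pw A\cong\pw B$.

We say that $B$ {\em covers} $A$ if there is a natural partial map from $B$
onto $A$. Covering is transitive, and it holds when $A$ injects naturally into
$B$. Taking preimages shows that if $B$ covers $A$ then $A\sqsubseteq B$.

\subsection{The Collapse Lemma}

\begin{lemma}[Collapse Lemma]
Rich exponents $A$ and $B$ of the same height have $\pw A\cong\pw B$. For
every $S$, some element of $A(S)$ has trivial stabilizer in $\sym(S)$.
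\end{lemma}

\begin{proof}
Let $W(S)$ be the set of well-orderings of $S$ of type $|S|$, and for
$g\geq 1$ let $U_g=W\times\pw^gs$. It suffices to show that $U_g$ covers every
exponent of height at most $g$, and that every rich exponent of height $g$
covers $U_g$. The claim about stabilizers follows because well-orderings are
rigid.

For $A$ of height at most $g$, G\"odel pairing gives an injection
$A(\kappa)\to\pw^g(\kappa)$ defined uniformly in the infinite cardinal
$\kappa$. A well-ordering $w$ transports it to an injection
$e_w:A(S)\to\pw^g(S)$. The partial map $(w,Y)\mapsto e_w^{-1}(Y)$ shows that
$U_g$ covers $A$.

A rich exponent of height one has a summand $s^j\times\pw(p(s))$ with
$\deg p\geq 2$, and so covers $\pw(s^2)$. We inject $U_1$ into $\pw(s^2)$ by
placing the strict order $w$ off the diagonal and $Y$ on the diagonal.

An echelon of height $g$ covers $\pw^gs$. For $g=0$ this is a projection. An
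echelon of height $g+1$ has a factor $\pw\tau$ with $\tau$ of height $g$, and
by induction $\pw^{g+1}s$ injects into that factor. So it remains to inject
$U_g$ into $\pw^gs$ for $g\geq 2$.

For $g=2$ we store the order as its chain of initial segments \cite{Kur}. Use
$w$ to identify $S$ with $|S|$. Send $(w,\mathcal Y)$ to the family consisting
of the nonempty initial segments of $w$ and the sets
$\{1,2\}\cup\{3+\xi:\xi\in Y\}$ for $Y\in\mathcal Y$. The only singleton in
this family is $\{0\}$. The members containing $0$ determine $w$, and the
other members then determine $\mathcal Y$. For the inductive step we compose
the injections
$$U_{g+1}\;\to\;\pw(s^2+\pw^gs)\;\to\;\pw U_g\;\to\;\pw^{g+1}s.\qedhere$$
\end{proof}

\subsection{L\"auchli's Lemma}

We include the proof from \cite{Lau} in a form which shows that the injection
is natural.

\begin{lemma}[L\"auchli]
There is a natural injection
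$\pw(\fin(s))\times\pw(\fin(s))\to\pw(\fin(s))$.
\end{lemma}

\begin{proof}
Let $X$ be a family of $n$-element subsets of $S$ and let $m\geq n$. Let
$u_m(X)$ be the family of $m$-element sets containing a member of $X$. Let
$c_m(X)\supseteq X$ be the family of $n$-element sets all of whose $m$-element
supersets lie in $u_m(X)$. Put $\partial_mX=c_m(X)\setminus X$. Then $u_m(X)$
and $\partial_mX$ together determine $X$.

Call a set $r$ of size at most $n$ a {\em root} of $X$ if there is an infinite
$T$ disjoint from $r$ such that $r\cup y\in X$ for all $y\subseteq T$ of size
$n-|r|$. Every member of $X$ is a root.

We claim that each root $r$ of $\partial_mX$ properly contains a root of $X$.
By Ramsey's theorem we can shrink $T$ so that, for each $r'\subseteq r$, the
truth of $r'\cup y\in X$ is the same for all $y\subseteq T$ of size $n-|r'|$.
An $m$-element set between $r$ and $r\cup T$ contains a member of $c_m(X)$,
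and hence a member $r'\cup y$ of $X$. So $r'$ is a root of $X$. We have
$r'\neq r$ because $\partial_mX$ is disjoint from $X$.

Now take any $m_0,\ldots,m_n\geq n$ and put $X_0=X$ and
$X_{i+1}=\partial_{m_i}X_i$. By the claim $X_{n+1}$ is empty. So $X$ is
determined by the families $u_{m_i}(X_i)$ for $i\leq n$. Given two families of
finite sets, numbered $e=0,1$, we apply this to the $n$-element members of
family $e$ with $m_i=2^e3^n5^i$. The resulting families consist of sets of
different sizes, so their union determines each of them.
\end{proof}

\subsection{The Absorption Lemma}

For $a\geq 1$ let $E(a,f,i)$ be the construction of ordered partitions of the
carrier into $a$ infinite classes, $f$ finite classes and $i$ single points.
We call it a {\em piece}. The construction $s^j\times q^s$ is a finite sum of
pieces with $a+f=q$ and $i\leq j$. To see this, split it according to the
equalities among the $j$ points, their colors, and which classes are infinite,
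and then remove the points from their classes.

\begin{lemma}[Absorption Lemma]
Monadic exponents $A$ and $B$ with the same invariant have $\pw A\cong\pw B$.
\end{lemma}

\begin{proof}
Let $A^-$ be the part of $A$ whose colorings have fewer than $Q$ infinite
classes, and similarly for $B^-$. Then
$$A\cong p_Q(s)\times E(Q,0,0)+A^-,\qquad
B\cong p_Q(s)\times E(Q,0,0)+B^-.$$
By symmetry it suffices to show $A^-\sqsubseteq B^-$. We first establish
$2B^-\sqsubseteq B^-$.

If $f\geq 1$ then $2E(a,f,i)\sqsubseteq E(a,f,i)$. Indeed, fix the union $D$
of the first infinite class and the first finite class, together with all the
other classes and points. The elements with these data correspond to the
finite subsets of $D$. We apply L\"auchli's lemma to each such $D$.

For $f=0$ we have
\begin{equation}
\label{eq:diagram}
2E(a,0,i)\;\sqsubseteq\;E(a,0,i)+(2\cdot i!)\,E(a,1,0).
\end{equation}
To prove this, let $X\subseteq 2\times E(a,0,i)$. Consider
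$(\vec D,F)\in E(a,1,0)$ with $|F|=i$. An enumeration $\vec x$ of $F$ has the
{\em diagram}
$$\{(e,\pi)\in 2\times\sym(i)\;:\;(e,\vec D,\vec x\circ\pi)\in X\}.$$
Fix a linear order on the finitely many possible diagrams. At $(\vec D,F)$ we
record the least diagram that occurs, using $2\cdot i!$ bits. In $E(a,0,i)$ we
record which enumerations have that diagram. Any one recorded enumeration,
together with the diagram, determines $X$ over $(\vec D,F)$.

Let $R$ be the sum of the pieces of $B^-$ with $f\geq 1$. Then
$nR\sqsubseteq R$ for all $n$. For $a<Q$ we have that $R$ covers $E(a,1,0)$:
in a summand $s^j\times Q^s$, use $a+1$ of the colors and ignore the points.
The other pieces of $B^-$ have the form $E(a,0,i)$ with $a<Q$. So
(\ref{eq:diagram}) gives $2B^-\sqsubseteq B^-$, and hence
$nB^-\sqsubseteq B^-$ for all $n$.

It now suffices to show that $B^-$ covers each piece $E(a,f,i)$ of $A^-$.
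Suppose the piece comes from the summand $s^j\times q^s$. Since $N_A=N_B$,
there is a summand $s^{j'}\times(q')^s$ of $B$ with $q'\geq q$ and
$q'+j'\geq q+j$. Use $q$ of its colors for the $a+f$ classes. Use
$\min(i,q'-q)$ further colors as singleton classes for that many of the
points. At most $j'$ points remain. We store them in the factor $s^{j'}$ and
give them the first color. Unused colors are empty and unused coordinates are
ignored. These colorings have $a<Q$ infinite classes, so they lie in $B^-$.
\end{proof}

\section{Separating Echelons}
\label{sec:negative}

An equivariant injection preserves stabilizers. We use this through the
following notion.

\begin{definition}
For groups $H\leq K\leq\sym(S)$, an exponent $A$ detects $(K,H)$ if some
subset of $A(S)$ has stabilizer exactly $H$ in $K$.
\end{definition}

If $A$ detects $(K,H)$ and there is a $K$-equivariant injection
$\pw A(S)\to\pw B(S)$, then $B$ detects $(K,H)$.
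Section~\ref{sec:parity} recovers the profile in this way.
Section~\ref{sec:counting} recovers $p_Q$ using objects that we call markings.
Sections~\ref{sec:generator} through \ref{sec:transfer} prove that markings
exist.

\subsection{The Parity Lemma}
\label{sec:parity}

\begin{lemma}[Parity Lemma]
For $a\geq 1$ and $n\geq 2$ there are groups $H\leq K$ on a countably infinite
set, with $K$ fixing a point, such that every rich exponent detects $(K,H)$,
and a monadic exponent $A$ detects $(K,H)$ if and only if $N_A(a)\geq n$.
\end{lemma}

\begin{proof}
Let $S$ consist of a point $z$, a set $F$ of size $n$, and countably
infinitely many blocks of size $a$. Let $K=\sym(F)\times\sym(a)^\omega$. Fix a
nonprincipal ultrafilter $\mathcal U$ on $\omega$ and let $H$ be the kernel of
$$(g,(g_i))\mapsto\mathrm{sgn}(g)\cdot\lim_{\mathcal U}\mathrm{sgn}(g_i).$$
This subgroup has index two. If the stabilizer of some $e\in A(S)$ lies in $H$
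then the orbit $He$ has stabilizer $H$. If there is no such $e$ then $H$ and
$K$ have the same orbits, and $A$ does not detect $(K,H)$. The collapse lemma
supplies $e$ when $A$ is rich.

Consider a summand $s^j\times q^s$. If $q\geq a$ and $q+j\geq n$, we color
each block injectively, give distinct colors to $\min(q,n)$ points of $F$, and
name the other points of $F$. The stabilizer is trivial. If $q+j<n$ then any
element leaves two points of $F$ unnamed and equally colored, and their
transposition is outside $H$. If $q<a$ then we transpose two equally colored
points in every block without a named point. This also fixes the element and
lies outside $H$.
\end{proof}

\subsection{Markings and the Counting Lemma}
\label{sec:counting}

Fix $Q,d\geq 2$ and let $[d]=\{1,\ldots,d\}$. A permutation $g$ of $S$ acts on
colorings $x\in Q^S$ by $(gx)(gu)=x(u)$. A permutation $\rho\in\sym(Q)$ acts
by relabeling the colors. These actions commute. We write $x=^*y$ if $x$ and
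$y$ differ at only finitely many points. Let
$$\Omega=\{0\}\cup(\sym(Q)\times[d]),$$
where $t\in\sym(d)$ fixes $0$ and acts on the second coordinate.

\begin{definition}
For a surjection $\chi:Q^S\to\Omega$ let $K_t$ be the set of $g\in\sym(S)$
with $\chi(gx)=t\chi(x)$ for all $x$. We call $\chi$ a $(Q,d)$-marking if the
following hold.
\begin{itemize}
\item[(M1)] If $x=^*y$ then $\chi(x)=\chi(y)$. If some class of $x$ is finite
then $\chi(x)=0$.
\item[(M2)] If $x=y$ and $\chi(x)=0$, or if $\chi(y)=t\chi(x)\neq 0$, then
some $g\in K_t$ has $gx=y$.
\end{itemize}
\end{definition}

Given a marking we put $K=\bigcup_tK_t$ and $H=K_1$. Constant colorings have
mark $0$, so (M2) shows that each $K_t$ is nonempty. Hence
$K/H\cong\sym(d)$. By (M1), $H$ contains all finitary permutations.

\begin{lemma}[Counting Lemma]
Let $S_0$ carry a $(Q,d)$-marking, and let $K$ act on $S=R\sqcup S_0$ fixing
each point of the $r$-element set $R$. Let $A$ be monadic with top $Q$ and
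$p_Q=\sum_jc_js^j$. Then $A$ detects $(K,H)$ if and only if
$d\leq 2^{b_A(r)}$, where
$$b_A(r)=Q!\;Q^r\sum_jc_jT_j(r)$$
and $T_j$ is a monic polynomial of degree $j$ depending only on $j$ and $Q$.
\end{lemma}

\begin{proof}
An element of $A(S)$ consists of a summand, a tuple $\vec u$ and a coloring
$x$. Its mark is $\chi(x|S_0)$, where a coloring with fewer than $Q$ colors is
regarded as a $Q$-coloring. We will use that a finite partial injection
preserving a coloring extends to a finitary permutation preserving it.

Suppose the mark is $0$. By (M2) each $K_t$ has a member fixing $x$. After a
finitary correction it also fixes $\vec u$. So the $H$-orbit of the element is
$K$-invariant.

Suppose the mark is $(\rho,i)$. Then the summand has $Q$ colors. The
{\em pattern} of the element consists of the summand, $\rho$, the coloring
$x|R$, the positions and values of the entries of $\vec u$ lying in $R$, and
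the equalities and colors of the other entries. By (M2) and a finitary
correction, two such elements are in the same $H$-orbit exactly when they have
the same pattern and the same $i$. Every combination occurs, since $\chi$ is
onto and the classes are infinite. A member of $K_t$ preserves the pattern and
replaces $i$ by $t(i)$. There are $b_A(r)$ patterns, where $T_j(r)$ counts the
possibilities for a $j$-tuple. Its leading term $r^j$ comes from tuples lying
entirely in $R$.

Thus the $H$-orbits moved by $K$ form $b_A(r)$ copies of the natural
$\sym(d)$-set $[d]$. An $H$-invariant subset of $A(S)$ assigns to each
$i\in[d]$ a string of $b_A(r)$ bits, and any assignment is possible. The
stabilizer in $K$ is $H$ exactly when these $d$ strings are distinct.
\end{proof}

\subsection{The Generator Lemma}
\label{sec:generator}

An action on $\omega$ is {\em cofinitary} if each nonidentity group element
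has finitely many fixed points. Part (a) below is the usual extension argument
for cofinitary groups \cite{Zhang}. Part (b) is what markings require.

\begin{lemma}[Generator Lemma]
Let $L$ be a countable group acting cofinitarily on $\omega$. Let $\mathcal C$
be a countable set of $Q$-colorings with all classes infinite. Let $x=^*y$ be
$Q$-colorings such that $x=y$ or all classes of $x$ are infinite. Then a new
generator $\gamma$ can be made to act on $\omega$ so that $\gamma x=y$ and the
following hold.
\begin{itemize}
\item[(a)] The free product $L*\langle\gamma\rangle$ acts cofinitarily.
\item[(b)] Let
$w=\gamma^{\epsilon_n}\ell_{n-1}\cdots\ell_1\gamma^{\epsilon_1}$ be reduced,
with $n\geq 1$, $\epsilon_i=\pm1$ and $\ell_i\in L$. If $c,c'\in\mathcal C$
and there is no $\rho$ with $c=^*\rho x$, then $wc\neq^*c'$.
\end{itemize}
Here reduced means that $\ell_i=1$ implies $\epsilon_i=\epsilon_{i+1}$.
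\end{lemma}

\begin{proof}
We build $\gamma$ in $\omega$ stages from finitely many {\em edges}
$u\mapsto\gamma u$ at a time, always with $y(\gamma u)=x(u)$. We start with
the identity on the finite classes of $x$, which exist only if $x=y$. Fix
increasing finite sets $L_m$, closed under inverses, with union
$L\setminus\{1\}$.

Each edge added at stage $m$ joins a given point $u$, in one direction or the
other, to a {\em fresh} point $v$. To define this, let $U$ consist of $u$ and
the endpoints of all earlier edges. Then $v$ is fresh if $v\notin U$ and
$\ell v\notin U\cup\{v\}$ for all $\ell\in L_m$. All but finitely many points
are fresh. So at stage $m$ we can put $m$ into the domain and the range of
$\gamma$.

For (a), it suffices up to conjugacy to consider a cyclically reduced word
involving $\gamma$. Choose $m$ such that its letters from $L$ are in $L_m$. A
fixed point of the word traces a closed path. Suppose the last added edge on
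this path was added at stage $m$ or later, and let $v$ be its fresh endpoint.
Follow the cyclic path from that edge through $v$ to the next occurrence of
$\gamma^{\pm1}$. If no letter of $L$ intervenes then, since the word is
reduced, the path needs a second edge at $v$. If a letter intervenes then it
needs an edge at $\ell v$ for some $\ell\in L_m$. Freshness excludes both. So
closed paths use only the finitely many edges present before stage $m$, and
there are finitely many fixed points.

For (b) there are countably many triples $(w,c,c')$. We treat each at
infinitely many stages, late enough that its nonidentity letters $\ell_i$ are
in $L_m$. Each time we produce a new point $u$ with $c(u)\neq c'(wu)$.

If $c$ were almost constant on every infinite class of $x$ then, since $c$ has
$Q$ infinite classes, we would have $c=^*\rho x$ for some $\rho$. So $c$ takes
two values infinitely often on some class $D_0$ of $x$. Choose classes
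$D_1,\ldots,D_{n-1}$ of $x$ such that infinitely many $v\in D_{i-1}$ have
$\ell_iv\in D_i$. Choose a value $e$ that $c'$ takes infinitely often on
$D_{n-1}$. In what follows all points are chosen outside the finite set where
$x$ and $y$ differ.

Take $u_0\in D_0$, on no edge so far, with $c(u_0)\neq e$. For $i=1,\ldots,n$
define $\gamma^{\epsilon_i}u_{i-1}$ to be a fresh point $v_i\in D_{i-1}$. For
$i<n$ we require that $u_i=\ell_iv_i$ lies in $D_i$. For $i=n$ we require
$c'(v_n)=e$. There are infinitely many candidates at each step. The next step
is possible because $\gamma^{\epsilon_{i+1}}$ is still undefined at $u_i$. If
$\ell_i\neq 1$ this holds by freshness. If $\ell_i=1$ it holds because
$\epsilon_{i+1}=\epsilon_i$ and $v_i$ is on no other edge. Finally
$wu_0=v_n$, so $c(u_0)\neq c'(wu_0)$.
\end{proof}

\subsection{The Marking Lemma}

\begin{lemma}[Marking Lemma]
Under the continuum hypothesis, $\omega$ carries a $(Q,d)$-marking for all
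$Q,d\geq 2$.
\end{lemma}

\begin{proof}
Fix $c_0\in Q^\omega$ with all classes infinite. We consider two kinds of task
$(x,y,t)$ with $t\in\sym(d)$.
\begin{itemize}
\item[(i)] $x=c_0$, $y=^*c_0$ and $t(1)=1$.
\item[(ii)] $x=y$ is any $Q$-coloring and $t$ is arbitrary.
\end{itemize}
List the tasks in order type $\omega_1$. Let $L^\alpha$ be the free group on
generators $\gamma_\beta$ for $\beta<\alpha$. By recursion we define a
cofinitary action of $L^\alpha$ and a homomorphism
$\phi:L^\alpha\to\sym(d)$ such that
\begin{equation}
\label{eq:inv}
wc_0=^*\rho c_0\quad\mbox{implies}\quad\rho=1\ \mbox{and}\ \phi(w)(1)=1.
\end{equation}
This holds at $\alpha=0$ and persists at limits. Let $\mathcal C_\alpha$ be
the set of colorings $\rho wc_0$ with $w\in L^\alpha$. Call $x$ {\em marked}
at $\alpha$ if $x=^*\rho wc_0$ for some member of $\mathcal C_\alpha$, and in
that case put $\chi(x)=(\rho,\phi(w)(1))$. This is well defined by
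(\ref{eq:inv}).

At stage $\alpha$ we take the next task $(x,y,t)$. If it has kind (ii) and $x$
is already marked, we replace it by the task $(c_0,c_0,1)$ of kind (i). We
obtain $\gamma=\gamma_\alpha$ from the generator lemma applied to $L^\alpha$,
$\mathcal C_\alpha$, $x$ and $y$, and we put $\phi(\gamma)=t$.

To preserve (\ref{eq:inv}) it suffices to show, for $c,c'\in\mathcal C_\alpha$
and $w\in L^{\alpha+1}$, that $wc=^*c'$ implies $\chi(c')=\phi(w)\chi(c)$. We
use induction on the number of occurrences of $\gamma^{\pm1}$ in the reduced
word $w$. If there are none the claim is immediate. Otherwise we absorb the
letters of $L^\alpha$ at the two ends into $c$ and $c'$. Part (b) of the
generator lemma then gives $c=^*\rho x$ for some $\rho$. So $x$ is marked at
$\alpha$ and the task has kind (i). Hence $\gamma^{\pm1}c=^*c$, and $t$ fixes
$\chi(c)=(\rho,1)$. We can therefore delete the rightmost letter of $w$ and
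apply the induction hypothesis.

At the end we put $\chi(x)=0$ for all colorings that were never marked. Then
(M1) holds, and each $w$ acts as a member of $K_{\phi(w)}$. If $\chi(x)=0$
then all tasks $(x,x,t)$ were performed, which is the first case of (M2).
Applied to a constant coloring this shows that $\phi$ is onto, and so $\chi$
is onto.

For the second case of (M2), first note that a marked coloring can be written
exactly as $\rho wc_0$. Indeed, if $x=^*\rho wc_0$ then
$\rho^{-1}w^{-1}x=^*c_0$, and a task of kind (i) supplies a generator taking
$c_0$ to this coloring. So let $x=\rho wc_0$ and $y=\rho w'c_0$ with
$\chi(y)=t\chi(x)$. Then $t'=\phi(w')^{-1}t\,\phi(w)$ fixes $1$. The task
$(c_0,c_0,t')$ supplies a generator $\gamma$, and $w'\gamma w^{-1}$ is a
member of $K_t$ taking $x$ to $y$.
\end{proof}

\subsection{The Transfer Lemma}
\label{sec:transfer}

We now remove the continuum hypothesis by enlarging the carrier. We use three
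standard facts. Some complete Boolean algebra forces the continuum hypothesis
\cite{Jech}. In a Boolean-valued universe the value of an existential
statement is attained by a name \cite{Jech}. Finally, a homomorphism into a
complete Boolean algebra extends to any larger Boolean algebra
\cite{Sik}.

\begin{lemma}[Transfer Lemma]
In ZFC, for all $Q,d\geq 2$, some infinite set carries a $(Q,d)$-marking.
\end{lemma}

\begin{proof}
Let $\mathbb B$ be complete and force the continuum hypothesis. Let $\dot\chi$
name a marking on $\omega$, and let $\mathcal U$ be an ultrafilter on
$\mathbb B$. Let $I_0$ be the Stone space of $\mathbb B$. The isomorphism from
its clopen sets to $\mathbb B$ extends to a homomorphism
$h_0:\pw(I_0)\to\mathbb B$. Take an infinite $J$ with $|J|\geq|I_0|$ and a
uniform ultrafilter $\mathcal V$ on $J$. Put $I=I_0\times J$ and
$$h(Z)=h_0(\{i\in I_0\;:\;\{j:(i,j)\in Z\}\in\mathcal V\}).$$
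This is a homomorphism from $\pw(I)$ onto $\mathbb B$. Call $Z$ {\em null} if
$h(Z)=0$. A non-null set has a section in $\mathcal V$. Splitting that section
into two parts of size $|J|$ shows that every non-null set contains a null set
of size $|I|$.

Let $S=I\times\omega$. A coloring $x\in Q^S$ determines a name $\dot x$ for a
coloring of $\omega$ by
$$\bv{\dot x(n)=a}=h(\{i:x(i,n)=a\}).$$
We define $\chi(x)$ to be the unique $v\in\Omega$ with
$\bv{\dot\chi(\dot x)=v}\in\mathcal U$. Since $h$ is onto, every name for a
$Q$-coloring is equivalent to some $\dot x$. So $\chi$ is onto. A finite set
meets only finitely many of the sets $I\times\{n\}$, and (M1) follows.

Let $x$, $y$ and $t$ be as in (M2). There is a name $\dot g$ for a permutation
of $\omega$ such that
$$b=\bv{\dot g\in\dot K_t\ \mbox{and}\ \dot g\dot x=\dot y}\in\mathcal U.$$
Put $b_{nm}=b\wedge\bv{\dot g(n)=m}$. Since
$b_{nm}\leq\bv{\dot x(n)=\dot y(m)}$, we can choose
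$$Z_{nm}\subseteq\{i:x(i,n)=y(i,m)\}\quad\mbox{with}\quad h(Z_{nm})=b_{nm}.$$
Distinct sets in the same row or column have null intersection. Listing the
pairs $(n,m)$ in order type $\omega$ and subtracting earlier sets, we can make
them disjoint. Then the rule $p(i,n)=(i,m)$ for $i\in Z_{nm}$ defines a
partial injection of $S$ with $y(p(u))=x(u)$.

We shrink each $Z_{nm}$ by a null set so that $p$ extends to a permutation $g$
with $gx=y$. Call a color $a$ negligible for $x$ if $\{i:x(i,n)=a\}$ is null
for every $n$. A coloring with nonzero mark has no negligible colors. So in
both cases of (M2) the colorings $x$ and $y$ have the same negligible colors,
and if there are any then $x=y$.

For negligible $a$ we remove $\{i:x(i,n)=a\}$ from $Z_{nm}$ and let $g$ be the
identity on that class. For any other $a$, the class $x^{-1}(a)$ contains a
set $Z\times\{n\}$ with $Z$ null and of size $|I|$. The same is true of
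$y^{-1}(a)$. We remove these finitely many null sets from every $Z_{nm}$. Then
$x^{-1}(a)\setminus\mathrm{dom}\,p$ and $y^{-1}(a)\setminus\mathrm{ran}\,p$
both have size $|S|$, and we let $g$ be any bijection between them.

It remains to show $g\in K_t$. Let $z\in Q^S$ and $z'=gz$. For $i\in Z_{nm}$
we have $z'(i,m)=z(i,n)$. Hence
$$b_{nm}\leq\bv{\dot z'(m)=(\dot g\dot z)(m)}.$$
For each $m$ the supremum of $b_{nm}$ over $n$ is $b$. So
$b\leq\bv{\dot z'=\dot g\dot z}$, which gives $\chi(gz)=t\chi(z)$.
\end{proof}

\begin{corollary}
For each $n\geq 2$ there are an infinite set $S$ and a subgroup of $\sym(S)$
that is the stabilizer of a coloring of $\pw(S)$ with $n+1$ colors, but of no
coloring with $n$ colors.
\end{corollary}

\begin{proof}
Take a $(2,d)$-marking with $d=(n+1)^2$. As in the counting lemma, the
$H$-orbits on $\pw(S)$ moved by $K$ form two copies of $[d]$. So some coloring
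with $m$ colors has stabilizer $H$ in $K$ if and only if $d\leq m^2$. Choose
one for $m=n+1$ and take its stabilizer in $\sym(S)$. This group meets $K$ in
$H$, so it is not the stabilizer of a coloring with $n$ colors.
\end{proof}

\subsection{The Classification}

We can now prove the two theorems. Write $\tau\cong s^k\times\pw A$ and
$\tau'\cong s^{k'}\times\pw B$. Adding copies of $s$ to a monadic or rich
exponent does not change its invariant. In the monadic case this is because a
summand $s\times 1^s$ contributes $2$ to $N(1)$, while $N(1)\geq Q\geq 2$.

\begin{proof}[Proof of Theorem~\ref{thm:nat}]
Clearly (a) implies (b). Assume (c). Then $\pw A\cong\pw B$. This is immediate
for first order exponents, and otherwise it is the collapse lemma or the
absorption lemma. It proves (a) when $k=k'$. If $k\geq 1$ and $A$ is not first
order, there are natural injections
$$s\times\pw A\;\to\;s^k\times\pw A\;\to\;s\times\pw(A+(k-1)s)\;\cong\;
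s\times\pw A.$$
By Cantor--Bernstein we can replace $k$ by $1$, and likewise $k'$. This
proves (a).

Now assume (b). The exponent $A$ is first order exactly when
$|\tau(S)|\leq 2^{|S|}$, and otherwise $|\tau(S)|$ determines its height. So
$A$ and $B$ are both first order or have the same height.

Suppose $A=\sum_ja_js^j$ is first order. The pointwise stabilizer of $r$
points has $T'_j(r)$ orbits on $S^j$, where $T'_j$ is a monic polynomial of
degree $j$. It therefore fixes exactly
$$r^k\cdot 2^{\sum_ja_jT'_j(r)}$$
elements of $\tau(S)$. The value at $r=3$ determines $k$. The values at all
$r\geq 1$ then determine the coefficients $a_j$. This gives (c).

Suppose the exponents are not first order. We have $k=0$ exactly when
$\sym(S)$ fixes an element of $\tau(S)$. So $k$ and $k'$ are both zero or both
positive. Given $z\in S$, compose $X\mapsto(z,\ldots,z,X)$ with the bijection
of (b), and then replace the $k'$ constants by their singletons. This gives an
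injection
$$\pw A(S)\to\pw(B+k's)(S)$$
that is equivariant for the stabilizer of $z$. So whenever $K$ fixes a point
and $A$ detects $(K,H)$, so does $B+k's$, which has the invariant of $B$. The
same holds with $A$ and $B$ exchanged.

By the parity lemma, $A$ and $B$ are both rich or both monadic. If they are
rich we are done. If they are monadic, the same lemma gives $N_A=N_B$, and so
they have the same top $Q$. For $r\geq 1$ put $d=2^{b_A(r)}$. The transfer
lemma provides a $(Q,d)$-marking, and the counting lemma gives
$b_A(r)\leq b_B(r)$. By symmetry $b_A(r)=b_B(r)$ for all $r\geq 1$. The
polynomials $T_j$ are linearly independent, so $A$ and $B$ have the same
$p_Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the echelons are cryptomorphic over infinite carriers, the carrier lemma
gives $k=k'$ and condition (b) of Theorem~\ref{thm:nat}. Hence the invariants
agree. Conversely, equal invariants give $\pw A\cong\pw B$ as above, and when
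$k=k'$ the expressibility lemma gives a cryptomorphism. The invariants are
finite data computed from the syntax.
\end{proof}

\section{Summary}

We have classified one-carrier echelons over infinite carriers, both up to
cryptomorphism and up to natural bijection. Apart from the constants, a first
order signature retains all of its arities and a rich signature retains only
its height. A monadic signature retains its profile and the exact count of its
predicates with the most subset arguments. We have not treated several
carriers, or function types with values in the carrier. Under the continuum
hypothesis a countable carrier suffices to separate all of the invariants. We
do not know whether it suffices in ZFC.

\end{document}
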